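\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\out}{\mathrm{out}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Tight Generalization Bounds for GD and SGD at Every Horizon\\
in Realizable Smooth Stochastic Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case excess risk of Gradient Descent (GD) and multi-pass Stochastic Gradient Descent (SGD) on smooth convex losses that share a minimizer. With $n$ samples, step-size $\eta\le 1$ and $T$ iterations, it is $\Theta(\min\{1,\frac{1}{\eta T}+\frac{\eta T}{n^2}\})$. For $\eta T\ge n$, the best previous lower bound was $\Omega(1/n)$, due to Zhang, Teng and Zhang, who conjectured that it is the true rate. Our result refutes the conjecture: the risk grows linearly in $\eta T$ until it reaches a constant. The bound is attained by quadratic losses, and also by losses in dimension $O(n^3\log n)$. It follows from a trade-off between training and test error that constrains every method moving in the span of its gradients. We also find the worst-case risk of very long training in dimension $d$. It has order $\min\{1,d/n\}$ for general losses, $\min\{1,\log(2d)/n\}$ for quadratics, and $\log(2\min\{d,n\})/n$ for noiseless linear regression.
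\end{abstract}

\section{Introduction}

Overparameterized models are often trained long after they fit the data. If the data are noisy, further training may fit the noise, which is the usual reason to stop early. If a single parameter vector is optimal for every example, there is no noise to fit, and one may hope that further training is harmless. This paper tests that hope in smooth \emph{stochastic convex optimization} (SCO), where such problems are called \emph{realizable}.

The main tool for multi-pass gradient methods in this model is algorithmic stability \citep{BE02,HRS16}. For realizable problems with $n$ samples, it bounds the excess risk of SGD \citep{LY20} and GD \citep{NHKK23} by
\begin{equation}\label{eq:known}
O\Big(\frac1{\eta T}+\frac1n+\frac{\eta T}{n^2}\Big).
\end{equation}
This is $O(1/n)$ when the \emph{training horizon} $\eta T$ is of order $n$, and it deteriorates afterwards.

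\citet{ZTZ23} asked whether the deterioration is real. They matched \eqref{eq:known} for $\eta T=O(n)$, a range in which the last term is dominated by the others. For $\eta T=\Omega(n)$ they obtained $\Omega(1/n)$, and conjectured that GD and SGD keep the rate $O(1/n)$ however long they run. They proved this in dimension one, and up to a factor $\log^3 n$ for linear regression. More recently, \citet{BL26} showed that long training makes projected GD overfit on nonsmooth losses, and left smooth losses as an open problem. To our knowledge, no lower bound that grows with $\eta T$ was known for GD or SGD in realizable smooth SCO.

\paragraph{Our contributions.}
The results are listed in Table~\ref{tab}.
\begin{itemize}
\item We prove that \eqref{eq:known}, truncated at a constant, is tight for GD and SGD at every horizon (Theorem~\ref{thm:main}). This improves the lower bound of \citet{ZTZ23} by a factor of up to $n$ and disproves their conjecture. The hard instance can be chosen to be quadratic, or to have polynomial dimension.
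\item We show that momentum, step-size schedules and batching offer no way around this. On our quadratic instance, every point in the span of the gradients has large training error or large test error (Theorem~\ref{thm:span}).
\item We determine how much of the conjecture survives in dimension $d$. We give matching bounds for long training on general losses (Theorem~\ref{thm:dim}), and on quadratics and linear regression (Theorem~\ref{thm:quad}).
\end{itemize}

\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$ and $(s)_+=\max\{s,0\}$. Norms are Euclidean for vectors and spectral for matrices, and logarithms are natural. The notation $O,\Omega,\Theta$ hides absolute constants only.

\section{Preliminaries}

A sample $S=(z_1,\dots,z_n)$ is drawn i.i.d.\ from a distribution $D$. A loss $f(w,z)$, with $w\in\R^d$, defines the population and empirical risks
\[
F(w)=\E_{z\sim D}f(w,z),\qquad F_S(w)=\frac1n\sum_{i=1}^n f(w,z_i).
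\]

\subsection{Gradient Methods}
We treat GD and SGD together through the recursion
\begin{equation}\label{eq:update}
w_{t+1}=w_t-\eta\nabla h_t(w_t),\qquad h_t=\sum_{i=1}^n\xi_{t,i}\,f(\cdot,z_i).
\end{equation}
For GD, $\xi_{t,i}=1/n$. For SGD, $\xi_{t,i}=\mathbf 1[i_t=i]$, where the indices $i_t$ are independent and uniform on $[n]$. Both methods return $\bar w_T=\frac1T\sum_{t=1}^Tw_t$. Throughout, $0<\eta\le1$ and $n,T\ge1$, and every statement about $\bar w_T$ holds for both methods.

\subsection{Realizable Smooth Stochastic Convex Optimization}

\begin{definition}
An \emph{instance} is a triple $(f,D,w_1)$ such that each $f(\cdot,z)$ is convex with $1$-Lipschitz gradient, and some $w^*$ with $\|w_1-w^*\|\le1$ minimizes every $f(\cdot,z)$. The instance is \emph{quadratic} if each $f(\cdot,z)$ is a quadratic function.
\end{definition}

The initial point is part of the instance, so it does not depend on $S$. We normalize $f(w^*,z)=0$, which makes $F$ the excess risk. For either method, let $\cE_d(n,\eta,T)$ be the supremum of $\E F(\bar w_T)$ over instances in $\R^d$, and let $\cE=\sup_d\cE_d$. We use the following standard facts, proved in Appendix~\ref{app:basic}.

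\begin{lemma}\label{lem:basic}
Every instance has the following properties.
\begin{enumerate}
\item[(a)] $\|\nabla f(w,z)\|^2\le2f(w,z)$, and $\sqrt{2f(\cdot,z)}$ and $\sqrt{2F}$ are $1$-Lipschitz.
\item[(b)] If $F_S(v)=0$, then every $w_t$, and hence $\bar w_T$, is within distance $\|w_1-v\|$ of $v$. In particular, $F(\bar w_T)\le1/2$.
\item[(c)] $\E[F_S(\bar w_T)\mid S]\le\frac1T\sum_{t=1}^T\E[F_S(w_t)\mid S]\le\frac1{2\eta T}$.
\end{enumerate}
\end{lemma}

\begin{table}[t]
\centering\small
\begin{tabular}{llccc}
\toprule
& & \multicolumn{2}{c}{Bounds in \citet{ZTZ23}} & \\
Losses & Horizon & Lower & Upper & This paper\\
\midrule
General & $1\le\eta T\le n$ & $1/(\eta T)$ & $1/(\eta T)$ & $\Theta(1/(\eta T))$\\
General & $n\le\eta T\le n^2$ & $1/n$ & $\eta T/n^2$ & $\Theta(\eta T/n^2)$\\
General & $\eta T\ge n^2$ & $1/n$ & $\eta T/n^2$ & $\Theta(1)$\\
\midrule
General, in $\R^d$ & $T\to\infty$ & -- & $1/n$ if $d=1$ & $\Theta(\min\{1,d/n\})$\\
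Quadratic, in $\R^d$ & $T\to\infty$ & -- & -- & $\Theta(\min\{1,\log(2d)/n\})$\\
Regression, in $\R^d$ & $T\to\infty$ & $1/n$ & $\log^3n/n$ & $\Theta(\log(2\min\{d,n\})/n)$\\
\bottomrule
\end{tabular}
\caption{Worst-case excess risk of GD and SGD on realizable smooth problems. The upper bounds in the first three rows come from \citet{LY20} and \citet{NHKK23}. The first row was already tight.}
\label{tab}
\end{table}

\section{Overview of Results: Overfitting without Noise}

The worst-case risk has three phases. It falls as $1/(\eta T)$ until $\eta T\approx n$, rises as $\eta T/n^2$ until $\eta T\approx n^2$, and is constant from then on. The rate $O(1/n)$ is therefore guaranteed if and only if $\eta T=\Theta(n)$. For SGD with a constant step-size, making $k\le n$ passes over the data is worse than making one pass by a factor of order $k$.

The cause is not a growing norm. By Lemma~\ref{lem:basic}, the iterates stay in the unit ball around $w^*$, where the losses are bounded and $1$-Lipschitz. Our lower bounds thus also hold if the methods project onto that ball. Instead, the cause is accurate optimization. On our quadratic instance, a gradient method can push the training error well below $1/(nk)$ only by moving to points that encode subsets of about $k$ training examples. These points have test error $\Omega(k/n)$.

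Low dimension limits the damage, but only up to a point. For general losses, the rate $O(1/n)$ at all horizons $\eta T\ge n$ holds exactly when $d=O(1)$. Even in linear regression, long training costs a factor $\log n$ in the worst case.

\section{Main Theorems: Tight Lower Bounds in Realizable Smooth SCO}\label{sec:main}

\subsection{GD and SGD at Every Horizon}

\begin{theorem}\label{thm:main}
For both GD and SGD, and for all $n,T\ge1$ and $0<\eta\le1$,
\[
\cE(n,\eta,T)=\Theta\Big(\min\Big\{1,\ \frac1{\eta T}+\frac{\eta T}{n^2}\Big\}\Big).
\]
The lower bound is attained by a quadratic instance. It is also attained by an instance of dimension $O(n^3\log(2n))$.
\end{theorem}

The term $1/n$ of \eqref{eq:known} is absent because it is the geometric mean of the other two. The new part of the theorem is the lower bound for $\eta T\gg n$, proved in Appendix~\ref{app:main}. As in \citet{ZTZ23}, the hard instance may depend on $n$ and $\eta T$. The upper bound is the known one. Appendix~\ref{app:upper} gives a short proof of it that covers all $\eta\le1$.

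\subsection{General Gradient Methods}

Let $\cV_S$ be the smallest affine subspace that contains $w_1$ and contains $w+\alpha\nabla f(w',z_i)$ whenever $w,w'\in\cV_S$, $\alpha\in\R$ and $i\in[n]$. It contains the iterates and averages of GD and SGD under any step-sizes, momentum, batches and ordering of the data.

\begin{theorem}\label{thm:span}
For all integers $1\le k\le n/2$, there is a quadratic instance of dimension $e^{O(k\log n)}$ for which, with probability at least $1/2$ over $S$,
\begin{equation}\label{eq:tradeoff}
\sqrt{8nk\,F_S(w)}+\sqrt{\frac{12n}{k}\,F(w)}\ \ge\ \frac13\qquad\text{for all }w\in\cV_S.
\end{equation}
On this event, every $w\in\cV_S$ with $F_S(w)\le\frac1{288nk}$ has $F(w)\ge\frac k{432n}$.
\end{theorem}

This turns any optimization guarantee into a generalization lower bound. For example, Nesterov's accelerated method reaches training error $O(1/T^2)$, so its worst-case risk is $\Omega(\min\{1,T^2/n^2\})$ once $T^2/n$ exceeds a large constant. Likewise, the interpolating solution closest to $w_1$ is the limit of GD on a quadratic, and so lies in $\cV_S$. Taking $k=\lfloor n/2\rfloor$ shows that its risk can be $\Omega(1)$.

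\section{Upper Bounds in Finite Dimension and Their Tightness}\label{sec:dim}

We now give upper bounds that do not grow with the horizon. The matching lower bounds are proved in Appendix~\ref{app:dim}.

\subsection{General Losses}

\begin{theorem}\label{thm:dim}
For both GD and SGD, $\cE_d(n,\eta,T)\le\frac{16}{\eta T}+\frac{4d}n$. Conversely, for all $n$ and $d$ there is an instance in $\R^d$ on which $\E F(\bar w_T)=\Omega(\min\{1,d/n\})$ whenever $\eta T\ge nd^d$.
\end{theorem}

\begin{proof}[Proof of the upper bound]
We use a covering argument with a separate net for each magnitude of the loss. Let $W$ be the unit ball around $w^*$, and let $g=\sqrt{2f}$. On $W$, the function $g(\cdot,z)$ is $1$-Lipschitz with values in $[0,1]$. Put $\Phi(s)=3\sum_{j\ge1}4^{-j}\mathbf 1[s>2^{-j}]$. Summing the geometric series gives $\Phi(s)\ge s^2$ on $[0,1]$ and $\Phi(s)\le4s^2$ on $[0,\infty)$.

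Let $\mathcal N_j$ be a $2^{-j-2}$-net of $W$ with at most $2^{(j+4)d}$ points. For $v\in\mathcal N_j$, let $E_{j,v}=\{z:g(v,z)>\frac34 2^{-j}\}$. If $\|w-v\|\le2^{-j-2}$, then
\begin{equation}\label{eq:sandwich}
\{z:g(w,z)>2^{-j}\}\subseteq E_{j,v}\subseteq\{z:2g(w,z)>2^{-j}\}.
\end{equation}
Let $D_n$ be the empirical measure and $Z_j=\max_{v\in\mathcal N_j}\big(D(E_{j,v})-2D_n(E_{j,v})\big)$. Every event $E$ satisfies $\E e^{-nD_n(E)}=(1-(1-e^{-1})D(E))^n\le e^{-nD(E)/2}$. Hence $\E e^{nZ_j/2}\le|\mathcal N_j|$, and so $\E Z_j\le2(j+4)d\log2/n$. By \eqref{eq:sandwich}, every $w\in W$ satisfies
\[
2F(w)\le\frac2n\sum_{i=1}^n\Phi\big(2g(w,z_i)\big)+3\sum_{j\ge1}4^{-j}Z_j\le64F_S(w)+3\sum_{j\ge1}4^{-j}Z_j.
\]
Take $w=\bar w_T$, apply Lemma~\ref{lem:basic}, and use $3\log2\sum_{j\ge1}(j+4)4^{-j}<4$.
\end{proof}

\subsection{Quadratic Losses and Linear Regression}

A quadratic instance has $f(w,z)=\frac12(w-w^*)^\top A_z(w-w^*)$ with $0\preceq A_z\preceq I$. Noiseless linear regression with features in the unit ball is the case $\operatorname{rank}A_z\le1$.

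\begin{theorem}\label{thm:quad}
On a quadratic instance in $\R^d$ with $\operatorname{rank}A_z\le r$ for all $z$, GD and SGD satisfy
\[
\E F(\bar w_T)\le\frac3{2\eta T}+\frac{5\log(1+\min\{d,2rn\})}n.
\]
Conversely, for all $n$ and $d$ there is a quadratic instance in $\R^d$ with $\liminf_{T\to\infty}\E F(\bar w_T)=\Omega(\min\{1,\log(2d)/n\})$. There is also one with $r=1$ and $\liminf_{T\to\infty}\E F(\bar w_T)=\Omega(\log(2\min\{d,n\})/n)$.
\end{theorem}

\begin{proof}[Proof of the upper bound]
Let $\lambda_+(M)=(\lambda_{\max}(M))_+$, a convex function of $M$. Write $A_i=A_{z_i}$, and let $A_1',\dots,A_n'$ be independent copies. Since $\|\bar w_T-w^*\|\le1$, Jensen's inequality gives
\[
\E[F(\bar w_T)-3F_S(\bar w_T)]\le\frac5n\,\E\lambda_+\Big(\sum_iX_i\Big),\qquad X_i=\frac{A_i'-3A_i}{10}.
\]
Condition on the unordered pairs $\{A_i,A_i'\}$, and restrict all matrices to the sum of their ranges. This space has dimension $d'\le\min\{d,2rn\}$. The $X_i$ remain independent, with $\|X_i\|\le1$ and $\E X_i=-(A_i+A_i')/10$. From $(A'-3A)^2\preceq2A'^2+18A^2\preceq2A'+18A$ we get $\E X_i^2\preceq(A_i+A_i')/10$. Therefore $\E e^{X_i}\preceq I+\E X_i+\E X_i^2\preceq I$.

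Independent random symmetric matrices satisfy $\E\tr\exp(\sum_iX_i)\le\tr\exp(\sum_i\log\E e^{X_i})$ \citep[Lemma~3.4]{Tropp12}. Here the right side is at most $d'$. Since $e^{\lambda_+(M)}\le1+\tr e^M$, we obtain $\E\lambda_+(\sum_iX_i)\le\log(1+d')$. Lemma~\ref{lem:basic}(c) finishes the proof.
\end{proof}

In particular, Theorem~\ref{thm:span} requires dimension $e^{\Omega(k)}$ for large $k$. The two hard instances in Theorem~\ref{thm:main} therefore cannot be replaced by a single quadratic instance of polynomial dimension.

\section{Proof Overviews}

\paragraph{The quadratic instance.}
Examples are uniform on a universe of size $n^2$. There is one coordinate for each subset $R$ of size at most $k$, and $w_1$ is the basis vector of the empty set. The loss of an example $z$ ties each coordinate $R\ni z$ to the coordinate $R\setminus\{z\}$. After rescaling the coordinates, training is a diffusion on the subsets of $S$ that conserves total mass.

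Let $m_j$ be the equilibrium mass of the subsets of size $j$. Each such set is tied to $j$ smaller ones, so the conductance between levels $j-1$ and $j$ is of order $jm_j/n$. A fresh example ties the subsets of $S$ to coordinates that are still zero, and level $j$ contributes about $jm_j/n$ to its loss. Thus we expect
\[
\text{time to equilibrium}\approx n\sum_{j=1}^k\frac1{jm_j},\qquad
\text{risk at equilibrium}\approx\frac1n\sum_{j=1}^kjm_j,
\]
subject to $\sum_jm_j=O(1)$. The choice $m_j=1/\sqrt{jk}$ gives time $nk$ and risk $k/n$. This is the relation $\eta T/n^2$. The proof does not track the diffusion. It uses only the conserved mass and the Cauchy--Schwarz inequality, which is why it applies to all of $\cV_S$.

The weighted graph of subsets, in which an edge is usable when its element is present, is borrowed from the \emph{learning graphs} that \citet{Belovs12} introduced in quantum query complexity.

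\paragraph{Reducing the dimension.}
By duality, the key inequality for the quadratic instance has a certificate that consists of $e^{O(n\log n)}$ vectors and involves only their inner products. We apply a Johnson--Lindenstrauss map to these vectors. The new loss of $z$ is the squared distance to the convex hull of the origin and the projected equilibria of all samples containing $z$. Mass is no longer conserved, but Lemma~\ref{lem:basic}(b) replaces the conservation law.

\paragraph{Linear dimension.}
The lower bound in Theorem~\ref{thm:dim} uses a different instance. One block of variables records which examples were seen. A link term then moves a second block toward a codeword for that set, and unseen examples penalize this codeword. The penalty follows \citet{Feldman16}, and a link of this kind appears in the nonsmooth construction of \citet{BL26}. In our setting the link must be smooth and minimized at $w^*$, and it responds to every subset of the observed set. We let larger sets act on faster time scales, and let all sets draw on one shared coordinate. The observed set uses up that coordinate before its proper subsets have had much effect.

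\section{Additional Related Work}

Empirical risk minimizers can fail in high-dimensional SCO \citep{SSSS10,Feldman16}. For nonsmooth losses, GD and multi-pass SGD can fail as well \citep{AKL21,Livni24,SSK25,VKL25}. The closest such result is that of \citet{BL26}, who prove a lower bound $\Omega(\min\{1,\sqrt{\eta T/n^{3/2}}\})$ for projected GD in dimension $O(n)$. They also deduce overfitting from small training error, but their losses are not smooth. In realizable smooth SCO, \citet{SVK25} prove lower bounds for flat empirical minimizers and for sharpness-aware methods. Their algorithmic bounds are driven by the perturbation step and do not apply to plain GD or SGD.

On the side of upper bounds, \citet{SST10} prove fast rates for smooth losses through Rademacher complexity, which yields the $\log^3n/n$ entry in Table~\ref{tab}. \citet{ZYJ17} obtain $\tilde O(d/n)$ for empirical risk minimization when the optimal risk is small. Theorems~\ref{thm:dim} and~\ref{thm:quad} give the exact logarithmic factors for realizable problems, and show that GD and SGD attain these worst-case rates.

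\section{Conclusion}

Smoothness and realizability do not prevent overfitting. The stability bound for GD and SGD is tight at every horizon, already for quadratic losses, and for general losses in polynomial dimension. We have also found the worst-case risk of very long training in every dimension. We have not determined the joint dependence on a small dimension and a moderate horizon: our $\Omega(d/n)$ bound uses a very large $\eta T$, and we do not know whether dimension $O(n)$ suffices for constant risk at $\eta T=O(n^2)$.

\appendix

\section{Missing Proofs from Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}

The upper bound is proved in Appendix~\ref{app:upper}. The lower bound combines Theorem~\ref{thm:span} with two lemmas, proved in Appendices~\ref{app:poly} and~\ref{app:easy}.

\begin{lemma}\label{lem:poly}
For all integers $132\le k\le n/2$, there is an instance of dimension $O(n^2k\log n)$ on which $\E F(\bar w_T)=\Omega(k/n)$ whenever $\eta T\ge144^2nk$.
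\end{lemma}

\begin{lemma}\label{lem:easy}
For each $n$ there is a quadratic instance in $\R$ with $\E F(\bar w_T)\ge\frac1{8n}$ for all $\eta,T$. For each $\eta,T$ there is a quadratic instance in $\R$ with $F(\bar w_T)\ge\frac1{16}\min\{1,\frac1{\eta T}\}$.
\end{lemma}

By the second part of Lemma~\ref{lem:easy}, it suffices to prove the bound $\Omega(\min\{1,\eta T/n^2\})$, since we may then use whichever instance gives the larger value. Let
\[
k=\Big\lfloor\min\Big\{\frac n2,\ \frac{\eta T}{144^2n}\Big\}\Big\rfloor.
\]
If $k<132$, then $\min\{1,\eta T/n^2\}=O(1/n)$, and the first part of Lemma~\ref{lem:easy} applies.

Otherwise $k/n=\Omega(\min\{1,\eta T/n^2\})$, and Lemma~\ref{lem:poly} gives the instance of dimension $O(n^3\log n)$. For the quadratic instance, fix $S$ in the event of Theorem~\ref{thm:span} and apply \eqref{eq:tradeoff} to $\bar w_T\in\cV_S$. Jensen's inequality and Lemma~\ref{lem:basic}(c) give
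\[
\sqrt{\frac{12n}k\,\E[F(\bar w_T)\mid S]}\ge\frac13-\sqrt{\frac{4nk}{\eta T}}\ge\frac16.
\]
Hence $\E F(\bar w_T)\ge k/(864n)$.\qed

\subsection{Proof of Theorem~\ref{thm:span}}\label{app:span}

\paragraph{Construction.}
Let $N=n^2$, and let $D$ be uniform on $[N]$. Coordinates are indexed by the sets $R\subseteq[N]$ with $|R|\le k$, and $e_R$ denotes a basis vector. All sums below range over such sets. The dimension is at most $(N+1)^k$. Define
\[
m_0=1,\qquad m_j=\frac1{\sqrt{jk}}\quad(1\le j\le k),\qquad
a_j=\sqrt{m_j\Big/\binom nj},\qquad\rho_j=\frac{a_j}{a_{j-1}}.
\]
Since $m_j\le m_{j-1}$ and $j\le n/2$, we have $\rho_j^2=\frac{m_j}{m_{j-1}}\cdot\frac j{n-j+1}\le1$. Comparison with integrals gives
\begin{equation}\label{eq:sums}
\sum_{j=0}^km_j\le3,\qquad\sum_{j=1}^k\frac1{jm_j}\le2k,\qquad\sum_{j=1}^kjm_j\ge\frac{2k}3.
\end{equation}
The instance is
\begin{equation}\label{eq:loss}
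f(w,z)=\frac14\sum_{R\ni z}\big(w(R)-\rho_{|R|}\,w(R\setminus\{z\})\big)^2,\qquad w_1=e_\emptyset,\qquad w^*=0.
\end{equation}
We can write $f(w,z)=\frac12\|B_zw\|^2$, where $B_z$ has the rows $(e_R-\rho_{|R|}e_{R\setminus\{z\}})/\sqrt2$ for $R\ni z$. These rows have disjoint supports and norm at most $1$. Thus $\|B_z\|\le1$, and \eqref{eq:loss} is a valid instance.

With probability at least $1-\binom n2/N\ge1/2$, the examples are distinct. We then identify $S$ with an $n$-element subset of $[N]$. For every such subset, put
\[
\psi_S=\sum_{R\subseteq S}a_{|R|}\,e_R.
\]
If $z\in S$ and $z\in R$, then $R\subseteq S$ holds exactly when $R\setminus\{z\}\subseteq S$. Together with \eqref{eq:sums}, this gives
\begin{equation}\label{eq:psi}
B_z\psi_S=0\quad(z\in S),\qquad\ip{e_\emptyset}{\psi_S}=1,\qquad\|\psi_S\|^2\le3.
\end{equation}
Let $w^{\out}$ be the restriction of $w$ to the coordinates $R\not\subseteq S$.

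\begin{lemma}\label{lem:key}
For every $n$-element set $S\subseteq[N]$ and every vector $w$,
\[
\frac13\ip w{\psi_S}\le\sqrt{8nk\,F_S(w)}+\sqrt{\frac{12n}k\,F(w)}+\sqrt{\frac3{nk}}\,\|w^{\out}\|.
\]
\end{lemma}

\begin{proof}
Put $u(R)=w(R)/a_{|R|}$. For $0\le j\le k$, let $U_j$ be the average of $u$ over the $j$-element subsets of $S$. By \eqref{eq:sums},
\begin{equation}\label{eq:split}
\frac13\ip w{\psi_S}=\frac13\sum_{j=0}^km_jU_j\le\max_j|U_j|\le\sum_{j=1}^k|U_j-U_{j-1}|+\min_j|U_j|.
\end{equation}

\emph{The training error bounds the increments.}
The square indexed by $R$ in \eqref{eq:loss} equals $a_{|R|}^2(u(R)-u(R\setminus\{z\}))^2$. There are $j\binom nj$ pairs $(R,z)$ with $z\in R\subseteq S$ and $|R|=j$. For a uniformly random such pair, $R$ and $R\setminus\{z\}$ are uniform among the subsets of $S$ of their sizes. Jensen's inequality therefore gives
\[
4nF_S(w)\ge\sum_{j=1}^ka_j^2\,j\binom nj(U_j-U_{j-1})^2=\sum_{j=1}^kjm_j(U_j-U_{j-1})^2.
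\]
By Cauchy--Schwarz and \eqref{eq:sums}, $\sum_j|U_j-U_{j-1}|\le\sqrt{8nkF_S(w)}$.

\emph{The test error bounds the minimum.}
Consider the pairs $(Q,z)$ with $Q\subseteq S$, $|Q|\le k-1$ and $z\notin S$. The sets $Q\cup\{z\}$ are distinct, and none is contained in $S$. Each square $(w(Q\cup\{z\})-\rho_{|Q|+1}w(Q))^2$ is a separate term of $4NF(w)$. The triangle inequality in $\ell_2$ over these pairs gives
\[
\Big(\sum_{(Q,z)}\rho_{|Q|+1}^2w(Q)^2\Big)^{1/2}\le\sqrt{4NF(w)}+\|w^{\out}\|.
\]
On the other hand, Jensen's inequality, the bound $N-n\ge n^2/2$ and \eqref{eq:sums} give
\begin{align*}
\sum_{(Q,z)}\rho_{|Q|+1}^2w(Q)^2
&=(N-n)\sum_{j=1}^ka_j^2\sum_{Q\subseteq S,\ |Q|=j-1}u(Q)^2\\
&\ge(N-n)\sum_{j=1}^k\frac{jm_j}{n-j+1}\,U_{j-1}^2\ \ge\ \frac{nk}3\min_jU_j^2.
\end{align*}
Hence $\min_j|U_j|\le\sqrt{12nF(w)/k}+\sqrt{3/(nk)}\,\|w^{\out}\|$. Substitute both bounds in \eqref{eq:split}.
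\end{proof}

To finish the proof of the theorem, consider the affine subspace
\[
\{w:\ w^{\out}=0,\ \ip w{\psi_S}=1\}.
\]
It contains $w_1$. Let $w'$ belong to it and let $z\in S$. The gradient $B_z^\top B_zw'$ is orthogonal to $\psi_S$ by \eqref{eq:psi}. It also vanishes on the coordinates $R\not\subseteq S$, because no row of $B_z$ involves both a subset of $S$ and a set not contained in $S$. So the subspace contains $\cV_S$, and Lemma~\ref{lem:key} gives \eqref{eq:tradeoff}.\qed

\subsection{Proof of Lemma~\ref{lem:poly}}\label{app:poly}

We keep the notation of Appendix~\ref{app:span}. Below, $S$ and $S'$ denote $n$-element subsets of $[N]$.

\paragraph{A dual certificate.}
Lemma~\ref{lem:key} implies that, for all $w$,
\[
\ip w{\psi_S}\le6\sqrt k\Big(\sum_{z\in S}\|B_zw\|^2\Big)^{1/2}
+\sqrt{\frac{54}{nk}}\Big(\sum_{z\in[N]}\|B_zw\|^2\Big)^{1/2}+\sqrt{\frac{27}{nk}}\,\|w\|.
\]
The function $(\sum_z\|B_zw\|^2)^{1/2}$ is the support function of the compact convex set $\{\sum_zB_z^\top q_z:\sum_z\|q_z\|^2\le1\}$. So the right side is the support function of a Minkowski sum of three compact convex sets. By the separation theorem, $\psi_S$ belongs to this sum. Since $\|B_z\|\le1$, we obtain
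\begin{equation}\label{eq:decomp}
\psi_S=\sum_{z\in S}\lambda_{S,z}+\sum_{z\in[N]}\nu_{S,z}+r_S,
\end{equation}
where $\lambda_{S,z}$ and $\nu_{S,z}$ lie in the range of $B_z^\top$, and
\begin{equation}\label{eq:norms}
\sum_{z\in S}\|\lambda_{S,z}\|^2\le36k,\qquad
\sum_{z\in[N]}\|\nu_{S,z}\|^2\le\frac{54}{nk},\qquad\|r_S\|^2\le\frac{27}{nk}.
\end{equation}
By \eqref{eq:psi}, both $\lambda_{S,z}$ and $\nu_{S,z}$ are orthogonal to $\psi_{S'}$ whenever $z\in S'$.

\paragraph{The instance.}
Let $V$ consist of $e_\emptyset$ and all the vectors $\psi_S,\lambda_{S,z},\nu_{S,z},r_S$. Then $\log|V|=O(n\log n)$. We use the lemma of \citet{JL84} in its inner-product form: for a finite set $V$ and $0<\epsilon<1$, there is a linear map $G$ into $\R^d$, with $d=O(\epsilon^{-2}\log(2|V|))$, such that
\[
|\ip{Ga}{Gb}-\ip ab|\le\epsilon\|a\|\|b\|\qquad\text{for all }a,b\in V.
\]
Take $\epsilon=1/(324\sqrt{nk})$, so that $d=O(n^2k\log n)$. Keep $D$ uniform on $[N]$, and define
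\[
C_z=\conv\big(\{0\}\cup\{G\psi_{S'}:z\in S'\}\big),\qquad
\tilde f(w,z)=\tfrac12\dist(w,C_z)^2,\qquad\tilde w_1=\tfrac12Ge_\emptyset.
\]
Half the squared distance to a closed convex set is convex and $1$-smooth. All losses vanish at $0$, and $\|\tilde w_1\|\le1$. So this is an instance. Write $\tilde F,\tilde F_S$ for its risks and $\bar w$ for the output of the method.

\paragraph{The risk.}
Fix a sample $S$ of distinct examples. The point $v=G\psi_S$ has $\tilde F_S(v)=0$. Lemma~\ref{lem:basic}(b) gives $\|\bar w\|\le1$ and $\|\bar w-v\|\le\|\tilde w_1-v\|$. Expanding the latter,
\begin{equation}\label{eq:corr}
\ip{\bar w}v\ge\ip{\tilde w_1}v-\tfrac12\|\tilde w_1\|^2\ge\frac{1-2\epsilon}2-\frac{1+\epsilon}8\ge\frac13.
\end{equation}
Next let $a$ be $\lambda_{S,z}$ or $\nu_{S,z}$. Then $\|Ga\|\le2\|a\|$. By the orthogonality above and $\|\psi_{S'}\|\le2$, we have $\ip{Ga}c\le2\epsilon\|a\|$ for every $c\in C_z$. Taking $c$ to be the point of $C_z$ nearest to $\bar w$ gives
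\[
\ip{Ga}{\bar w}\le2\|a\|\big(\dist(\bar w,C_z)+\epsilon\big).
\]
Apply $G$ to \eqref{eq:decomp} and take the inner product with $\bar w$. By \eqref{eq:corr}, \eqref{eq:norms} and Cauchy--Schwarz,
\[
\frac13\le12\sqrt{nk}\Big(\sqrt{2\tilde F_S(\bar w)}+\epsilon\Big)
+15\sqrt{\frac nk}\Big(\sqrt{2\tilde F(\bar w)}+\epsilon\Big)+\frac{11}{\sqrt{nk}}.
\]
The terms containing $\epsilon$ sum to at most $27\sqrt{nk}\,\epsilon=1/12$. The last term is at most $1/12$ because $k\ge132$. By Lemma~\ref{lem:basic}(c), the term containing $\tilde F_S$ has conditional expectation at most $12\sqrt{nk/(\eta T)}\le1/12$. Jensen's inequality now gives
\[
15\sqrt{\frac{2n}k\,\E[\tilde F(\bar w)\mid S]}\ge\frac1{12}.
\]
The examples are distinct with probability at least $1/2$, so $\E\tilde F(\bar w)\ge k/(360^2n)$.\qed

\section{Missing Proofs from Section~\ref{sec:dim}}\label{app:dim}

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:dim}}

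Let $C_0=400^3+2$. If $d<C_0$, Lemma~\ref{lem:easy} gives the claim. Otherwise let $K=\min\{n,\lfloor d/C_0\rfloor\}$. We construct an instance with risk $\Omega(K/n)$ in dimension at most $C_0K$, and pad it with unused coordinates. In this subsection, $R$ ranges over all subsets of $[K]$.

\paragraph{Construction.}
Put $\beta=1/400$. There are unit vectors $c_R\in\R^{400^3K}$ with
\[
0\le\ip{c_R}{c_{R'}}\le2\beta\qquad(R\ne R').
\]
To see this, draw for each $R$ a uniform word of length $400^2K$ over $400$ letters, and let $c_R$ be its normalized one-hot encoding. The inner product of two such vectors is the fraction of positions where the words agree. By Hoeffding's inequality, it exceeds $2\beta$ with probability at most $e^{-2K}$. A union bound applies because $4^Ke^{-2K}<1$.

Define the weights
\[
\omega=\frac\beta{8K^3n},\qquad\omega_R=\omega\Big(\frac\beta{2K}\Big)^{K-|R|}.
\]
Since $(1+\frac\beta{2K})^K\le1+\beta$, the binomial theorem gives
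\begin{equation}\label{eq:weights}
\sum_R\omega_R\le2\omega,\qquad\sum_{R\subsetneq I}\omega_R\le\beta\omega_I\quad\text{for every }I\subseteq[K].
\end{equation}
Write $w=(x,y,u)\in\R\times\R^K\times\R^{400^3K}$ and $y(R)=\sum_{i\in R}y(i)$. Define
\begin{align*}
h(w)&=\frac12\sum_R\omega_R\Big[\big(x-Ky(R)-\ip u{c_R}\big)_+^2+\big(x-Ky(R)\big)_+^2\Big],\\
P_i&=\{u:\ \ip u{c_R}\le3\beta\text{ for all }R\not\ni i\}.
\end{align*}
Let $z=i$ with probability $1/(2n)$ for each $i\in[K]$, and let $z=0$ otherwise. The losses are
\[
f(w,0)=h(w),\qquad f(w,i)=h(w)+\tfrac14y(i)^2+\tfrac14\dist(u,P_i)^2.
\]
Each linear form in $h$ has squared norm at most $3K^3$. So $h$ has smoothness constant at most $12\omega K^3\le1/2$. Every loss is therefore convex, $1$-smooth, nonnegative and zero at the origin.

We start from $x_1=1$, $y_1=(1/K,\dots,1/K)$ and $u_1=0$. This point has norm at most $2$. Replacing $f(w,z)$ by $f(2w,z)/4$ and halving the initial point gives a valid instance, halves every iterate, and divides the risk by $4$. It thus suffices to analyze the unscaled problem.

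\paragraph{An auxiliary run.}
Fix $S$, and let $I$ be the set of $i\in[K]$ that occur in it. Run the method for all $t\ge1$, with the same random indices, but with the distance terms deleted from the losses. We will show that, with probability at least $1/2$, this is also the true run. Put
\[
p_{R,t}=\big(x_t-Ky_t(R)-\ip{u_t}{c_R}\big)_+,\qquad
q_{R,t}=\big(x_t-Ky_t(R)\big)_+,\qquad\zeta_{t,i}=\sum_{l:\,z_l=i}\xi_{t,l}.
\]
The updates are
\begin{align*}
x_{t+1}&=x_t-\eta\sum_R\omega_R(p_{R,t}+q_{R,t}),\qquad
u_{t+1}=u_t+\eta\sum_R\omega_Rp_{R,t}\,c_R,\\
y_{t+1}(i)&=\Big(1-\frac{\eta\zeta_{t,i}}2\Big)y_t(i)+\eta K\sum_{R\ni i}\omega_R(p_{R,t}+q_{R,t}).
\end{align*}
Thus $u_t=\sum_R\alpha_{R,t}c_R$, where $\alpha_{R,t}=\eta\omega_R\sum_{s<t}p_{R,s}\ge0$. Induction, using $4\omega\le1$, shows that $y_t\ge0$ and $0\le p_{R,t}\le q_{R,t}\le x_t\le1$. Consequently
\begin{equation}\label{eq:budget}
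\eta\sum_{t\ge1}\sum_R\omega_R(p_{R,t}+q_{R,t})\le1,\qquad\sum_R\alpha_{R,t}\le\frac{1-x_t}2.
\end{equation}
For $i\notin I$ we have $y_t(i)\ge1/K$ at all times. Hence $p_{R,t}=q_{R,t}=0$ unless $R\subseteq I$.

For $i\in I$, summing the update of $y(i)$ and using \eqref{eq:budget} gives $\eta\sum_t\zeta_{t,i}y_t(i)\le2(K+1/K)\le4K$. Given $S$ and the past, $\zeta_{t,i}$ has mean at least $1/n$. Therefore
\[
Y=\eta\omega K\sum_{t\ge1}y_t(I)\qquad\text{satisfies}\qquad\E[Y\mid S]\le4\omega K^3n=\beta/2.
\]
By Markov's inequality, $Y\le\beta$ with conditional probability at least $1/2$. We work on this event.

\paragraph{The auxiliary run is the true run.}
Let $\gamma=\eta\omega_I$, so that $\gamma K\sum_ty_t(I)\le\beta$. By \eqref{eq:budget}, $1\ge\gamma\sum_tq_{I,t}\ge\gamma\sum_tx_t-\beta$. Hence
\begin{equation}\label{eq:xsum}
\gamma\sum_{t\ge1}x_t\le2.
\end{equation}
With \eqref{eq:weights}, this gives $\sum_{R\ne I}\alpha_{R,t}\le2\beta$. Since also $\alpha_{I,t}\le1/2$, every $R\ne I$ satisfies $\ip{u_t}{c_R}\le\frac12\cdot2\beta+2\beta=3\beta$. If $i\in I$, every $R\not\ni i$ differs from $I$, so $u_t\in P_i$. The deleted terms thus have zero gradient along the whole run, and the two runs coincide.

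\paragraph{The risk.}
Let $t_0$ be the first time with $x_{t_0}<1/2$. By \eqref{eq:xsum}, $\gamma(t_0-1)\le4$. Each step decreases $x$ by at most $2(1+\beta)\gamma\le3\gamma$, so $\gamma(t_0-1)\ge1/6$. For $t<t_0$, \eqref{eq:budget} gives
\[
p_{I,t}\ge x_t-\frac{1-x_t}2-Ky_t(I)\ge\frac14-Ky_t(I).
\]
Hence $\ip{u_t}{c_I}\ge\alpha_{I,t}\ge\frac1{24}-\beta$ for $t\ge t_0$. At all earlier times $\ip{u_t}{c_I}\ge0$.

We have $8/\omega_I\le25600K^3(800K)^Kn\le(800K)^{K+3}n\le nd^d$. So $\eta T\ge nd^d$ implies $\gamma T\ge8$, and therefore $t_0-1\le T/2$. For $i\in[K]\setminus I$, the constraint indexed by $R=I$ is one of those defining $P_i$. Thus the averaged block $\bar u_T$ satisfies
\[
\dist(\bar u_T,P_i)\ge\ip{\bar u_T}{c_I}-3\beta\ge\frac12\Big(\frac1{24}-\beta\Big)-3\beta\ge\frac1{100}.
\]
For every $S$, with conditional probability at least $1/2$, we therefore have $F(\bar w_T)\ge\frac{K-|I|}{2n}\cdot\frac{10^{-4}}4$. Finally, $\E(K-|I|)=K(1-\frac1{2n})^n\ge K/2$, which gives $\E F(\bar w_T)=\Omega(K/n)$.\qed

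\subsection{Proof of the Lower Bounds in Theorem~\ref{thm:quad}}

Lemma~\ref{lem:easy} covers $d=1$, and it covers the rank-one claim for $n<25$. In the remaining cases we use an unobserved coordinate, as in \citet{SSSS10}, and add one linear constraint that moves the iterate into it.

For $1\le m\le d-1$, write $w=(x,y)\in\R\times\R^m$, and set
\[
w_1=(1,0),\qquad w^*=0,\qquad\ell(w)=\frac{\big(x-\sum_jy(j)\big)^2}{2(m+1)},\qquad p=1-(2m)^{-1/n}.
\]
Then $\frac12\min\{1,\log(2m)/n\}\le p\le\log(2m)/n$. We consider two instances.
\begin{itemize}
\item \emph{Unrestricted rank.} Take $m=d-1$. An example is a set $J\subseteq[m]$ that contains each index independently with probability $p$. Its loss is $\frac12\ell(w)+\frac14\sum_{j\in J}y(j)^2$.
\item \emph{Rank one.} Take $m=\min\{d-1,\lfloor\sqrt n\rfloor\}$. Since $n\ge25$, we have $mp\le1/2$. The loss is $\frac12y(j)^2$ with probability $p$ for each $j\in[m]$, and it is $\ell(w)$ otherwise.
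\end{itemize}
Let $s$ count the indices $j$ whose penalty $y(j)^2$ appears in no sampled loss. In both instances $\E s=m(1-p)^n=1/2$ and $\E[s(s-1)]\le m^2(1-p)^{2n}=1/4$. Hence $\Pr[s=1]\ge\E[s-s(s-1)]\ge1/4$. In the second instance, $\ell$ is missing from the sample with probability at most $2^{-25}$. So in both instances, with probability at least $1/5$, the zero set of $F_S$ is the line spanned by $(1,e_j)$ for some $j$.

On this event, the GD iterates $(I-\eta\nabla^2F_S)^{t-1}w_1$ converge to the projection of $w_1$ onto that line, and so do their averages. The projection is $\frac12(1,e_j)$, whose population risk is at least $p/16$. For quadratics, the conditional mean of the SGD output given $S$ is the GD output. Jensen's inequality and Fatou's lemma give $\liminf_T\E F(\bar w_T)\ge p/80$ for both methods. Substituting the two values of $m$ proves both claims.\qed

\section{Minor Proofs}

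\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

Let $h$ be nonnegative and $1$-smooth. Then $0\le h(w-\nabla h(w))\le h(w)-\frac12\|\nabla h(w)\|^2$. It follows that $\sqrt{2h+\delta}$ has gradient norm at most $1$ for every $\delta>0$. Letting $\delta\to0$ proves (a).

If $F_S(v)=0$, then $h_t(v)=0$ and $\nabla h_t(v)=0$. Convexity and smoothness give
\[
\ip{\nabla h_t(w)}{w-v}\ge h_t(w)+\tfrac12\|\nabla h_t(w)\|^2
\]
\citep[Theorem~2.1.5]{Nesterov04}. Since $\eta\le1$, we obtain
\[
\|w_{t+1}-v\|^2\le\|w_t-v\|^2-2\eta\,h_t(w_t).
\]
This proves (b). For (c), take $v=w^*$, sum over $t\le T$, and use $\E[h_t(w_t)\mid S]=\E[F_S(w_t)\mid S]$ and the convexity of $F_S$.\qed

\subsection{Proof of Lemma~\ref{lem:easy}}\label{app:easy}

Take $w_1=1$ and $w^*=0$. For the first claim, let $f(w,z)=zw^2/2$, where $z$ is Bernoulli with mean $1/(2n)$. With probability at least $1/2$, all examples are zero. Then $\bar w_T=1$ and $F(\bar w_T)=1/(4n)$.

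For the second claim, let $f(w,z)=\lambda w^2/2$ with $\lambda=\min\{1,1/(2\eta T)\}$. Then $w_t\ge1-\lambda\eta T\ge1/2$ for $t\le T$, so $F(\bar w_T)\ge\lambda/8$.\qed

\subsection{Upper Bound in Theorem~\ref{thm:main}}\label{app:upper}

This is the on-average stability argument of \citet{LY20} and \citet{NHKK23}, in the leave-one-out form also used by \citet{SK22}.

Let $w_t^{(i)}$ follow \eqref{eq:update} with the same weights $\xi$, but with $f(\cdot,z_i)$ replaced by zero. This run is independent of $z_i$. Put $g_{t,i}=\|\nabla f(w_t,z_i)\|$. A gradient step of size $\eta\le1$ on a convex $1$-smooth function is nonexpansive. Hence $\|w_{t+1}-w_{t+1}^{(i)}\|\le\|w_t-w_t^{(i)}\|+\eta\xi_{t,i}g_{t,i}$, and
\[
\|\bar w_T-\bar w_T^{(i)}\|\le\frac\eta n\sum_{t=1}^Tg_{t,i}+\eta\sum_{t=1}^T\Big(\xi_{t,i}-\frac1n\Big)g_{t,i}.
\]
The second sum is a martingale whose increments have conditional variance at most $g_{t,i}^2/n$. By Lemma~\ref{lem:basic}(a) and (c), $\frac1n\sum_{i,t}\E g_{t,i}^2\le1/\eta$. Therefore
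\[
\Delta^2:=\frac1n\sum_{i=1}^n\E\|\bar w_T-\bar w_T^{(i)}\|^2
\le2\eta^2\Big(\frac T{n^2}+\frac1n\Big)\frac1\eta=\frac{2\eta T}{n^2}+\frac{2\eta}n.
\]
Now let $i$ be uniform on $[n]$ and independent of everything else. Then $\E F(\bar w_T^{(i)})=\E f(\bar w_T^{(i)},z_i)$. Applying Lemma~\ref{lem:basic}(a) and the triangle inequality in $L^2$ twice,
\[
\sqrt{2\E F(\bar w_T)}\le\sqrt{2\E f(\bar w_T^{(i)},z_i)}+\Delta\le\sqrt{2\E F_S(\bar w_T)}+2\Delta.
\]
Squaring and using Lemma~\ref{lem:basic}(c) gives
\[
\E F(\bar w_T)\le\frac1{\eta T}+\frac{8\eta}n+\frac{8\eta T}{n^2}\le12\Big(\frac1{\eta T}+\frac{\eta T}{n^2}\Big).
\]
Together with $F(\bar w_T)\le1/2$, this is the claimed bound.\qed

\end{document}
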